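# From Limit-Deterministic Büchi Automata with Closed Bases to Deterministic Parity Automata: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Křetínský, Raskin and Sickert translate LTL into deterministic parity automata (DPA) through initial-deterministic, limit-deterministic Büchi automata (LDBA) with a small *base*: every state accepts a union of some of $m$ fixed languages. We determine the cost of determinizing such automata when the base is closed under left quotients, as it is for LTL. If the states are pairwise inequivalent, the worst case is $2^{m^2/4+(m\log m)/2+O(m)}$ states. The lower bound holds even for Muller automata. The upper bound needs a new construction, because the original one can produce $2^{m^2/2-O(m)}$ states. Our bounds extend to any number of equivalent states, and show that without a limit on this number there is no bound in $m$ alone. For pairwise inequivalent states we also prove, without complexity assumptions, that no synthesis algorithm runs in time $2^{o(m^2)}$ times a polynomial. Finally, we show that the LTL translation is triple exponential if redundant runs are not removed.

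## 1 Introduction

Limit-deterministic Büchi automata originate in probabilistic verification [CY95]. Esparza, Křetínský, Raskin and Sickert [EKRS17, EKRS22] made them a tool for synthesis with a translation LDBA→DPA that lists the runs of the deterministic part by age. This translation is exponential, and the LDBA of an LTL formula is double exponential [SEJK16]. To avoid a third exponential, they delete every run whose language is covered by older runs. If each state accepts a union of some of $m$ *base* languages, the lists then have length $O(m)$. Corollary 2 of [EKRS17] concludes that an initial-deterministic LDBA with such a base has a DPA with $2^{O(m^2)}$ states. Lidell and Piterman have recently used bases in the same way for LTL with past [LP26].

In terms of the number $n$ of states, determinization costs $2^{\Theta(n\log n)}$, both for Büchi automata [Löd99, Pit07, CZ09, SV14] and for LDBAs and related classes [EKRS17, LTF+22]. Through the trivial base of size $n$, these results yield at best a lower bound of $2^{\Omega(m\log m)}$. We know of no stronger lower bound in terms of the base. So the square in the exponent might be an artifact, as it is for the powerset automaton of an $m$-state Büchi automaton.

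We show that the square is necessary, and we find its coefficient for *closed* bases. A base is closed if every left quotient of a base language is a union of base languages. Both concrete bases of [EKRS17], for powerset automata and for LTL, are closed. The answer also depends on the *multiplicity* $k$, the largest number of states that accept the same language. Let

$$\Phi(m,k)=\max_{0\le r\le m}\ r!\,\bigl(k\,2^{m-r}\bigr)^r .$$

For initial-deterministic LDBAs with a closed base of size $m\ge4$, the worst-case size of a smallest equivalent DPA is $\Phi(m,k)$, up to a factor polynomial in $k2^m$ (Theorem 2). Here $k2^m$ bounds the number of states of the LDBA itself. The lower bound holds for all deterministic Muller automata, over alphabets polynomial in the number of states of the LDBA. There are three consequences.

- For $k=1$ the worst case is $2^{m^2/4+(m\log m)/2+O(m)}$. Hence the order $2^{O(m^2)}$ cannot be improved.
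- The coefficient can be improved. For $k=1$ the construction of [EKRS17] may have $2^{m^2/2-O(m)}$ states on closed bases, even with exact inclusion tests. The worst case of ours is roughly the square root of this.
- Corollary 2 of [EKRS17] needs a bound on $k$. Its proof counts states only up to language equivalence, and as stated it fails for $m=4$. The double exponential bound for LTL is unaffected.

Our construction keeps the lists and the coloring scheme of [EKRS17]. The new step replaces the tracked runs by other runs that cover the same languages. Infinitely many replacements could destroy acceptance, and a potential function shows that the relevant runs are replaced only finitely often.

Two further results concern the applications. First, avoiding DPAs does not remove the square: for $k=1$, games with these objectives cannot be solved in time $2^{o(m^2)}$ times a polynomial (Theorem 3). The closest result we know is a $2^{\Omega(d\log d)}$ bound for Rabin games with $d$ pairs, which assumes the Exponential Time Hypothesis [CPP+23]. Ours is unconditional. Second, [EKRS17] give a triple exponential upper bound for their LTL translation without deletion of runs. We give formulas that attain it (Theorem 4).

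**Structure of the paper.** Section 2 fixes notation. Section 3 presents the construction and the matching lower bound. Section 4 treats synthesis, Section 5 treats LTL, and Section 6 concludes. Two proofs are given in the appendix. Statement numbers for [EKRS17] refer to its arXiv version.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $u^{-1}L=\{w\mid uw\in L\}$. Logarithms are binary.

**Büchi automata.** An LDBA is a tuple $A=(Q,Q_d,q_0,\Sigma,\delta,\alpha)$ with a total transition relation $\delta$, a set $Q_d\subseteq Q$, and an initial state $q_0\notin Q_d$. Each $q\in Q_d$ has exactly one $\sigma$-successor $\delta(q,\sigma)$, which lies in $Q_d$. The set $\alpha$ of accepting transitions consists of transitions within $Q_d$. A run is accepting if it uses $\alpha$ infinitely often, and $\mathsf L(q)$ is the language accepted from $q$. A transition from $Q\setminus Q_d$ to $Q_d$ is a *jump*. The LDBA is *initial-deterministic* if every state has at most one $\sigma$-successor outside $Q_d$, for each $\sigma$.

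**Parity and Muller automata.** Deterministic automata are complete. A DPA colors its transitions with positive integers, and accepts if the least color seen infinitely often is even. In a deterministic Muller automaton (DMA), acceptance is an arbitrary function of the set of transitions taken infinitely often. Deterministic parity, Rabin, Streett and Emerson–Lei automata are special cases.

**Bases.** Given languages $L_1,\dots,L_m\subseteq\Sigma^\omega$ and $X\subseteq[m]$, let $L_X=\bigcup_{x\in X}L_x$. The languages form a *base* of $A$ if for each state $q$ there is a set $I(q)\subseteq[m]$ with $\mathsf L(q)=L_{I(q)}$.

The base is *closed* if for all $x\in[m]$ and $\sigma\in\Sigma$ there is a set $x\sigma\subseteq[m]$ with $\sigma^{-1}L_x=L_{x\sigma}$. We fix such sets and put $X\sigma=\bigcup_{x\in X}x\sigma$, so that $\sigma^{-1}L_X=L_{X\sigma}$.

The state languages of any nondeterministic Büchi automaton form a closed family. So do the conjunctions of subformulas of an LTL formula in negation normal form, since their quotients are positive Boolean combinations of subformulas. A union of closed families is closed. This covers the bases in Example 4 and Corollary 3 of [EKRS17].

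The *multiplicity* of $A$ is the largest number of states with the same language. An automaton with a base of size $m$ and multiplicity at most $k$ has at most $k2^m$ states.

## 3 From LDBA with a Closed Base to DPA

In Sections 3.1 and 3.2, $A$ is an initial-deterministic LDBA with a closed base of size $m$ and multiplicity at most $k$. We give each state a *tag* in $[k]$, so that distinct states with the same language have distinct tags.

### 3.1 Lists and their normal forms

**Lists.** A *token* is a pair $v=(q,X)$ with $q\in Q_d$, $X\subseteq[m]$ and $\mathsf L(q)=L_X$. It is determined by $X$ and the tag of $q$. Its successor $v\sigma=(\delta(q,\sigma),X\sigma)$ is again a token.

Let $t=(v_1,\dots,v_r)$ be a list of tokens $v_j=(q_j,X_j)$. We write $t|_h$ for its first $h$ entries and $t\sigma$ for $(v_1\sigma,\dots,v_r\sigma)$. Let

$$U_j(t)=X_1\cup\dots\cup X_j,\qquad U(t)=U_r(t),\qquad B_j(t)=U_j(t)\setminus U_{j-1}(t).$$

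We call $B_j(t)$ the $j$-th *block*. The list is *irredundant* if all its blocks are nonempty, in which case $r\le m$. Deleting all entries with empty blocks gives an irredundant list $\mathsf{prune}(t)$.

**Potentials.** Let $t$ be irredundant. The *column* of $x\in[m]$ is the vector $\mathsf{col}_t(x)\in\{0,1\}^r$ that has a 1 in row $j$ iff $x\in X_j$. Thus $x\in B_i(t)$ iff the first 1 of its column is in row $i$. Let $\mu_i(t)$ be the lexicographically least column of an element of $B_i(t)$, with row 1 most significant.

The *potential* $\Pi(t)$ is the lower triangular $r\times r$ matrix with columns $\mu_1(t),\dots,\mu_r(t)$. We compare potentials of equal size by reading them row by row as binary numbers.

For $i\le h$, the vector $\mu_i(t|_h)$ consists of the first $h$ rows of $\mu_i(t)$. So $\Pi(t|_h)$ is the upper left corner of $\Pi(t)$, and the rest of the first $h$ rows is zero. For irredundant lists of the same length we obtain

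$$\Pi(t)\le\Pi(t')\ \Longrightarrow\ \Pi(t|_h)\le\Pi(t'|_h).\tag{1}$$

**Lemma 1.** *If $t$ and $t\sigma$ are irredundant, then $\Pi(t\sigma)\ge\Pi(t)$.*

*Proof.* Let $y\in B_i(t\sigma)$, and choose $x\in X_i$ with $y\in x\sigma$. Whenever $x\in X_j$, we have $y\in X_j\sigma$. Hence $\mathsf{col}_{t\sigma}(y)\ge\mathsf{col}_t(x)$ in every row. In particular, $\mathsf{col}_t(x)$ is zero above row $i$, and so $x\in B_i(t)$. It follows that $\mu_i(t\sigma)\ge\mu_i(t)$ lexicographically, for every $i$.

Consider the first row in which the potentials differ, if there is one. Each differing entry in that row is the first difference in its column. It is therefore 0 in $\Pi(t)$ and 1 in $\Pi(t\sigma)$. ∎

**Codes.** By Lemma 1, the least column of each block changes only finitely often as long as the list stays irredundant. The DPA will not store these columns. It stores only how the other columns differ from them.

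Let $e_i$ be the $i$-th unit vector, and let $\oplus$ be addition modulo 2. Define

$$d_t(x)=\begin{cases}\mathsf{col}_t(x)\oplus\mu_i(t)\oplus e_i&\text{if }x\in B_i(t),\\ 0&\text{if }x\notin U(t).\end{cases}$$

The *code* of $t$ consists of the vectors $d_t(1),\dots,d_t(m)$ and the tags of $q_1,\dots,q_r$.

**Lemma 2.** *Let $t,t'$ be irredundant lists of length $r$ with the same code.*

1. *For all $h\le r$, we have $U_h(t)=U_h(t')$, and $t|_h$ and $t'|_h$ have the same code.*
2. *If $\Pi(t)=\Pi(t')$, then $t=t'$.*

*Proof.* For $x\in B_i(t)$, the three summands of $d_t(x)$ all have their first 1 in row $i$, and hence so does $d_t(x)$. So the code determines the blocks. The code of $t|_h$ is obtained by keeping the first $h$ rows and the first $h$ tags. This proves the first claim.

The code and the potential together determine all columns, and therefore all sets $X_j$. These sets and the tags determine the tokens. ∎

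**Normal forms.** Among the irredundant lists with the same code as $t$, let $\mathsf{nf}(t)$ be the one with the largest potential. It is unique by Lemma 2. Lists of the form $\mathsf{nf}(t)$ are called *normal*.

**Lemma 3.** *For irredundant $t$ and $h\le|t|$, either $\mathsf{nf}(t)|_h=t|_h$ or $\Pi(\mathsf{nf}(t)|_h)>\Pi(t|_h)$.*

*Proof.* The weak inequality follows from (1). The two prefixes have the same code by Lemma 2(1). If their potentials are equal, they coincide by Lemma 2(2). ∎

*Example 1.* Let $m=3$ and $k=1$, and suppose that every subset of $[3]$ occurs in a token. Eight lists of length 3 satisfy $\max X_j=j$ for all $j$. Their blocks are singletons, so in each of them $d_t(x)=e_x$ for all $x$. They share one normal form, whose sets are $\{1\},\{1,2\},\{1,2,3\}$.

### 3.2 Construction of the DPA

**States and initial state.** A state of the DPA $D$ is a pair $(S,t)$, where $S\subseteq Q\setminus Q_d$ has at most one element and $t$ is a normal list. The initial state consists of $\{q_0\}$ and the empty list.

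**Transition function.** On reading $\sigma$, the automaton moves from $(S,t)$ to $(S',t')$, defined as follows.

- $S'$ is the set of $\sigma$-successors of $S$ outside $Q_d$.
- $t^+$ is $t\sigma$ followed by the tokens $(q,I(q))$, in a fixed order, for all $\sigma$-successors $q\in Q_d$ of $S$.
- $t'=\mathsf{nf}(\mathsf{prune}(t^+))$.

**Coloring.** Let $t=(v_1,\dots,v_r)$ with $v_j=(q_j,X_j)$. A position $j\le r$ is *broken* if $t'$ has no $j$-th entry or this entry differs from $v_j\sigma$. It is *accepting* if the $\sigma$-transition of $q_j$ belongs to $\alpha$. The color of the transition is

$$\min\bigl(\{2j-1\mid j\text{ broken}\}\cup\{2j\mid j\text{ accepting}\}\cup\{2m+1\}\bigr).$$

Thus a replacement at position $j$ cancels the even colors produced there so far. The following theorem is proved in Appendix A.

**Theorem 1.** $\mathsf L(D)=\mathsf L(A)$.

### 3.3 Complexity Analysis

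#### Upper bound

In a code of length $r$ there are distinct $x_1,\dots,x_r$ with $d_t(x_i)=e_i$: take an $x_i\in B_i(t)$ whose column is $\mu_i(t)$. The code is specified by these elements, the other $m-r$ vectors, and the tags. So the number of normal lists is at most

$$\sum_{r=0}^m\binom mr\,r!\;2^{r(m-r)}\,k^r\ \le\ 2^m\,\Phi(m,k).\tag{2}$$

There are at most $k2^m+1$ choices for $S$.

For comparison, we recount the reduced construction of [EKRS17], taking multiplicity into account. It does not need a closed base.

**Proposition 1.** *An initial-deterministic LDBA with an arbitrary base of size $m$ and multiplicity at most $k$ has an equivalent DPA with $2m+1$ colors and at most $3(k2^m+1)\,m!\,k^m\,2^{m(m-1)/2}$ states.*

*Proof.* Use only the tokens $(q,I(q))$, with successors $(\delta(q,\sigma),I(\delta(q,\sigma)))$. Allow all irredundant lists as states and omit $\mathsf{nf}$. Appendix A also proves this variant correct.

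To count the lists of length $r$, choose $x_i\in B_i(t)$ for every $i$. The set $X_j$ contains $x_j$ and avoids $x_{j+1},\dots,x_r$, which leaves $m-r+j-1$ free bits. The sum of these numbers over $j$ is at most $m(m-1)/2$. Finally, there are at most $k^m$ choices of tags, and $\sum_r m!/(m-r)!\le 3\,m!$. ∎

The factor $2^{m^2/2}$ really occurs in that construction.

*Example 2.* Let the letters be the elements and the subsets of $[h]$. Let the states be an initial state $\iota$ and the subsets of $[h]$. All states loop on all letters. The loop of $I$ on a letter $i\in I$ is accepting, and $\iota$ jumps to $I$ on the letter $I$.

The languages "infinitely many $i$", together with $\mathsf L(\iota)$, form a closed base of size $m=h+1$. The multiplicity is one: the words $i^\omega$ separate the subsets, and $\mathsf L(\iota)$ is nonempty but contains none of these words.

A word $I_1\cdots I_h$ with $\max I_j=j$ creates runs in the states $I_1,\dots,I_h$, in this order. The word $j^\omega$ shows that $I_j$ is not covered by the older runs. So the reduced DPA of [EKRS17] has at least $2^{h(h-1)/2}$ reachable states, whichever valid inclusions it is allowed to use.

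#### Lower bound

We use a cut-and-paste argument in the spirit of fooling sets.

**Lemma 4.** *Let $L\subseteq\Sigma^\omega$ and let $C$ be a finite set. Suppose we are given finite words $\mathit{set}_c$ for $c\in C$, and nonempty finite words $\mathit{check}_{c,c'}$ for $c\ne c'$. Call $\mathit{set}_c\,\mathit{check}_{c,c'}$ a good round and $\mathit{set}_{c'}\,\mathit{check}_{c,c'}$ a bad round. If $L$ contains every infinite product of good rounds and no infinite product of bad rounds, then every DMA for $L$ has at least $|C|$ states.*

*Proof.* Suppose a DMA for $L$ has fewer states. For each state $p$, choose $c\ne c'$ such that $\mathit{set}_c$ and $\mathit{set}_{c'}$ lead from $p$ to the same state. Draw two edges from $p$, labelled

$$\mathit{set}_c\,\mathit{check}_{c,c'}\quad\text{and}\quad\mathit{set}_{c'}\,\mathit{check}_{c',c},$$

to the states reached on these words.

In the resulting finite multigraph, take an infinite path from the initial state that enters a bottom strongly connected component and traverses each of its edges infinitely often. The label $w$ of this path is a product of good rounds.

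Now exchange, at every $p$, the prefixes $\mathit{set}_c$ and $\mathit{set}_{c'}$ of the two labels. The targets of the edges do not change. Neither does the set of DMA transitions used by the two edges together. The same path now spells a product $w'$ of bad rounds, and the runs on $w$ and $w'$ take the same transitions infinitely often. But $w\in L$ and $w'\notin L$. ∎

**The automata $A_{r,s,k}$.** Let $r\ge2$, $s\ge0$ and $k\ge1$. The set of *values* is $Z=2^{[s]}\times[k]$, and $\mathbf 0=(\emptyset,1)$. The deterministic part consists of the pairs $(j,z)$ of a *slot* $j\in[r]$ and a value $z$, a sink $\top$ with accepting loops, and a rejecting sink $\bot$. The letters act on the pairs as follows.

- $\mathsf{load}(i,(Y,a))$ sends $(i,(X,a'))$ to $(i,(X\cup Y,a))$ and fixes the states in other slots.
- $\mathsf{swap}(i,i')$ exchanges the slots $i$ and $i'$ and preserves values.
- $\mathsf{test}(i,z)$ sends $(j,z')$ to $(j,\mathbf 0)$ if $j\le i$, and to $\bot$ otherwise. The transition is accepting iff $(j,z')=(i,z)$.
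- $\mathsf{ask}(b)$, for $b\in[s]$, sends $(j,(X,a))$ to $\top$ if $b\in X$, and to $\bot$ otherwise.

No other transition is accepting. The only remaining state is the initial state $\iota$. It loops on every letter, and on each test letter it also jumps to all states $(j,\mathbf 0)$.

The ask letters make the sets $X$ visible in the languages of the states. Because they ignore the slot, all slots can share the same $s$ base languages.

**Lemma 5.** *$A_{r,s,k}$ has multiplicity at most $k$ and a closed base of size $r+s+2$.*

*Proof.* Let $E_j=\mathsf L(j,\mathbf 0)$. Let $K_b$ consist of the words whose first letter other than a load or a swap exists and is $\mathsf{ask}(b)$. We claim that

$$\mathsf L(j,(X,a))=E_j\cup\bigcup_{b\in X}K_b .$$

While reading loads and swaps, the runs from $(j,(X,a))$ and $(j,\mathbf 0)$ occupy the same slot, and hold sets $X\cup Y$ and $Y$ for a common $Y$. If no other letter occurs, both runs reject. If the first other letter is a test, they merge. In these two cases the word is in no $K_b$. If the first other letter is $\mathsf{ask}(b)$, the first run accepts iff the second accepts or $b\in X$. This proves the claim.

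Hence the $E_j$, the $K_b$, $\Sigma^\omega$ and $\mathsf L(\iota)$ form a base. A quotient of a state language is a union of state languages, and a quotient of $K_b$ is $K_b$, $\Sigma^\omega$ or $\emptyset$. So the base is closed.

The word $\mathsf{test}(i,\mathbf 0)^\omega$ is accepted from $(j,(X,a))$ iff $i=j$, and $\mathsf{ask}(b)^\omega$ is accepted iff $b\in X$. Thus the language of this state determines $j$ and $X$. The states $\iota$ and $\top$ accept all $r\ge2$ of these test words, and $\bot$ accepts none. Finally, $\mathsf{swap}(1,2)^\omega$ separates $\iota$ from $\top$. ∎

The next proof compares two orderings at their first difference, a device familiar from lower bounds for determinization [Löd99, CZ09].

**Lemma 6.** *Every DMA equivalent to $A_{r,s,k}$ has at least $r!\,(k2^s)^r$ states.*

*Proof.* For each permutation $\pi$ of $[r]$, fix a word $\langle\pi\rangle$ of swaps that moves every slot $j$ to $\pi(j)$. Let $C$ be the set of tuples $c=(\pi,z_1,\dots,z_r)$ with $z_j\in Z$, and put

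$$\mathit{set}_c=\mathsf{load}(1,z_1)\cdots\mathsf{load}(r,z_r)\,\langle\pi\rangle .$$

This word sends $(j,\mathbf 0)$ to $(\pi(j),z_j)$. For $c'=(\pi',z'_1,\dots,z'_r)\neq c$, let $i$ be the least index with $(\pi(i),z_i)\ne(\pi'(i),z'_i)$, and put

$$\mathit{check}_{c,c'}=\langle\pi^{-1}\rangle\,\mathsf{test}(i,z_i).$$

We call $i$ the *level* of the rounds ending in this word. It remains to verify the hypotheses of Lemma 4.

*Good rounds.* In a good round of level $i$, the run from $(j,\mathbf 0)$ reaches the test in $(j,z_j)$. If $j\le i$ it returns to $(j,\mathbf 0)$, and if $j=i$ it does so by an accepting transition.

Given a product of good rounds, let $i$ be the least level that occurs infinitely often. Jump to $(i,\mathbf 0)$ at the end of a round after which no smaller level occurs. This run is accepting.

*Bad rounds.* In the round $\mathit{set}_{c'}\,\mathit{check}_{c,c'}$ of level $i$, the run from $(j,\mathbf 0)$ reaches the test in $(\tau(j),z'_j)$, where $\tau=\pi^{-1}\circ\pi'$. The permutation $\tau$ fixes $1,\dots,i-1$. There are three cases.

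- If $j<i$, the run returns to $(j,\mathbf 0)$ without an accepting transition.
- If $j=i$, it avoids $\bot$ only if $\tau(i)=i$. Then $z'_i\ne z_i$, so it returns to $(i,\mathbf 0)$ without an accepting transition.
- If $j>i$, it ends in $\bot$ or in $(i,\mathbf 0)$.

In a product of bad rounds, jumps happen only at the ends of rounds. From one round to the next, the slot of a run that avoids $\bot$ never increases. It strictly decreases in every round in which the run takes an accepting transition. So no run is accepting. ∎

**Theorem 2.** *Let $m\ge4$, $k\ge1$ and $N=k2^m$. Consider the initial-deterministic LDBAs with a closed base of size $m$ and multiplicity at most $k$.*

1. *Each of them has an equivalent DPA with $2m+1$ colors and at most $2N^2\,\Phi(m,k)$ states.*
2. *For one of them, every equivalent DMA has at least $\Phi(m,k)/N^2$ states.*

*Proof.* The first claim follows from Theorem 1 and (2).

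For the second, let $g(r)=r!\,(k2^{m-r})^r$. Then

$$g(r+1)/g(r)=(r+1)\,k\,2^{m-2r-1}.$$

This ratio is at least 1 for $r\le1$, at most $2k$ for $r=m-2$, and at most $k$ for $r=m-1$. Hence some $r$ with $2\le r\le m-2$ satisfies $g(r)\ge\Phi(m,k)/(2k^2)$. By Lemmas 5 and 6, the automaton $A_{r,m-r-2,k}$ belongs to the class and requires at least $g(r)/4^r\ge\Phi(m,k)/N^2$ states. ∎

**Corollary 1.** *For initial-deterministic LDBAs with pairwise inequivalent states and a closed base of size $m$, the worst-case size of a smallest equivalent DPA, or DMA, is*

$$2^{\,m^2/4\,+\,(m\log m)/2\,+\,O(m)}.$$

*For arbitrary bases of size $m$ it is $2^{\Theta(m^2)}$.*

*Proof.* Let $k=1$ and $r=m/2+\Delta$. Then

$$\log g(r)\le \frac{m^2}4-\Delta^2+\Bigl(\frac m2+\Delta\Bigr)\log m\le \frac{m^2}4+\frac{m\log m}2+\frac{(\log m)^2}4 .$$

By Stirling's formula, $r=\lfloor m/2\rfloor$ attains this up to $O(m)$. Now apply Theorem 2, and Proposition 1 for arbitrary bases. ∎

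*Remark 1.* The automata $A_{2,0,k}$ have bases of size 4 and require at least $2k^2$ states. So there is no bound in terms of $m$ alone. By Proposition 1, Corollary 2 of [EKRS17] is valid whenever $k=2^{O(m)}$. For an LTL formula of length $n$ one has $m=2^{O(n)}$ and $k\le|Q|=2^{2^{O(n)}}$, so Proposition 1 still gives a double exponential DPA.

## 4 Synthesis in Time $2^{\Theta(m^2)}$

A synthesis algorithm need not construct a deterministic automaton, so Theorem 2 does not bound its running time. We therefore consider the decision problem directly.

An *arena* is a finite directed graph with an initial vertex and no dead ends. Its edges are labelled by letters, and each vertex belongs to Eve or to Adam. The owner of the current vertex chooses the next edge. Eve wins a play if its label is accepted by a given LDBA.

**Theorem 3.** *Consider inputs of length $\ell$ that consist of an arena and an initial-deterministic LDBA with pairwise inequivalent states and a closed base of size $m$, specified by the sets $I(q)$ and $x\sigma$. Whether Eve has a winning strategy can be decided in time $2^{O(m^2)}\ell^{O(1)}$. No deterministic algorithm decides it in time $2^{o(m^2)}\ell^{O(1)}$.*

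The idea is that $\Theta(m)$ runs, each holding $\Theta(m)$ bits, can store the tape of an alternating machine with $\Theta(m^2)$ cells. As in Lemma 5, they share their base languages. The proof is in Appendix B.

## 5 From LTL to Parity without the Reduction

We now show that the LTL translation needs the deletion of runs to be double exponential. Without it, a state of the DPA of [EKRS17, Section 3.2] includes the set of all LDBA states reachable on the input read so far. It suffices to count these sets.

We recall what we need of the LDBA of [SEJK16], as presented in [EKRS17, Appendix C]. Formulas are taken up to propositional equivalence $\equiv_P$, which treats maximal temporal subformulas as variables. The function $\mathit{af}(\cdot,\nu)$ evaluates literals on the letter $\nu$, fixes the constants, commutes with $\wedge$ and $\vee$, and satisfies

$$\mathit{af}(\mathbf F\chi,\nu)=\mathit{af}(\chi,\nu)\vee\mathbf F\chi,\qquad \mathit{af}(\chi\,\mathbf U\,\eta,\nu)=\mathit{af}(\eta,\nu)\vee\bigl(\mathit{af}(\chi,\nu)\wedge\chi\,\mathbf U\,\eta\bigr).$$

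Let $\psi$ contain no $\mathbf G$. At every position of the input, the LDBA for $\mathbf G\psi$ can jump to a component whose states include a *monitor* $(\xi_1,\xi_2)$. The monitor starts as $(\psi,\mathbf{tt})$. On a letter $\nu$ it moves to

$$\begin{cases}(\mathit{af}(\xi_2,\nu)\wedge\psi,\ \mathbf{tt})&\text{if }\mathit{af}(\xi_1,\nu)\equiv_P\mathbf{tt},\\ (\mathit{af}(\xi_1,\nu),\ \mathit{af}(\xi_2,\nu)\wedge\psi)&\text{otherwise.}\end{cases}$$

We adapt the encoding of sets of bit vectors from the double exponential lower bound for LTL [KR10]. Each monitor will store one such set.

**Theorem 4.** *There are LTL formulas $\varphi_n$ of length $O(n)$ for which the translation of [SEJK16], followed by the unreduced construction of [EKRS17], yields a DPA with at least $2^{\binom{2^n}{2^{n-1}}}=2^{2^{2^{\Omega(n)}}}$ reachable states.*

*Proof.* Over the propositions $\#$ and $a_i,p_i,p'_i$ for $i\in[n]$, let $\varphi_n=\mathbf G\psi$, where

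$$\psi=\Bigl(\bigvee_{i=1}^n\bigl((a_i\wedge\mathbf Fp_i)\vee(\neg a_i\wedge\mathbf Fp'_i)\bigr)\Bigr)\ \mathbf U\ \#.$$

Let $V$ be the set of the $2^n$ letters $\nu\subseteq\{a_1,\dots,a_n\}$. For $\nu\in V$ and nonempty $T\subseteq V$, put

$$C_\nu=\bigvee_{a_i\in\nu}\mathbf Fp_i\ \vee\bigvee_{a_i\notin\nu}\mathbf Fp'_i,\qquad C_T=\bigwedge_{\nu\in T}C_\nu .$$

The assignment that falsifies exactly the disjuncts of $C_\nu$ falsifies $C_T$ iff $\nu\in T$. So the formulas $C_T$ are pairwise propositionally inequivalent, and none is a tautology. They also differ from the variable $\psi$.

We have $\mathit{af}(\psi,\nu)\equiv_P C_\nu\wedge\psi$ for $\nu\in V$, and $\mathit{af}(\psi,\{\#\})\equiv_P\mathbf{tt}$. All these letters leave every $C_T$ unchanged.

Let $\mathcal F$ be a family of subsets of $V$, each of size $2^{n-1}$. Form a word with one segment for each member of $\mathcal F$. The segment lists the elements of that member without repetition and ends with $\{\#\}$.

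Consider a monitor started before a letter from $V$, and let $T$ be the set of letters from $V$ that remain in its segment. At the end of the segment it has $\xi_1=C_T$, and it keeps this value to the end of the word. A monitor started just before $\{\#\}$ returns to $(\psi,\mathbf{tt})$, as if it had been started one position later.

So at the end of the word, the values of $\xi_1$ of the form $C_T$ with $|T|=2^{n-1}$ are exactly those with $T\in\mathcal F$. Different families therefore lead to different DPA states. ∎

## 6 Conclusion

For initial-deterministic LDBAs with a closed base, determinization costs $\Phi(m,k)$ states up to a factor polynomial in $k2^m$. Parity acceptance attains this bound, and Muller acceptance does no better. For pairwise inequivalent states the leading term of the exponent is $m^2/4$, and a quadratic exponent is also unavoidable in the running time of synthesis.

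Two questions remain. For pairwise inequivalent states and bases that are not closed, our bounds only place the coefficient of $m^2$ between $1/4$ and $1/2$. Also, our witnesses use growing alphabets, and we have not determined the coefficient for a fixed alphabet.

## References

[AIK84] A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31(2), 1984.

[CJK+22] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasi-polynomial time. *SIAM J. Comput.* 51(2), 2022.

[CKS81] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[CPP+23] A. Casares, M. Pilipczuk, M. Pilipczuk, U. S. Souza, K. S. Thejaswini. Simple and tight complexity lower bounds for solving Rabin games. arXiv:2310.20433, 2023.

[CY95] C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.

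[CZ09] T. Colcombet, K. Zdanowski. A tight lower bound for determinization of transition labeled Büchi automata. *ICALP*, 2009.

[EKRS17] J. Esparza, J. Křetínský, J.-F. Raskin, S. Sickert. From LTL and limit-deterministic Büchi automata to deterministic parity automata. *TACAS*, 2017. arXiv:1701.06103.

[EKRS22] J. Esparza, J. Křetínský, J.-F. Raskin, S. Sickert. From linear temporal logic and limit-deterministic Büchi automata to deterministic parity automata. *Int. J. Softw. Tools Technol. Transf.* 24, 635–659, 2022.

[KR10] O. Kupferman, A. Rosenberg. The blow-up in translating LTL to deterministic automata. *MoChArt*, 2010.

[Löd99] C. Löding. Optimal bounds for transformations of ω-automata. *FSTTCS*, 1999.

[LP26] D. Lidell, N. Piterman. New translations from LTL with past to LDBA and DPA. arXiv:2610.15479, 2026.

[LTF+22] Y. Li, A. Turrini, W. Feng, M. Y. Vardi, L. Zhang. Divide-and-conquer determinization of Büchi automata based on SCC decomposition. *CAV*, 2022.

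[Pit07] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.

[SEJK16] S. Sickert, J. Esparza, S. Jaax, J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. *CAV*, 2016.

[SV14] S. Schewe, T. Varghese. Determinising parity automata. arXiv:1401.5394, 2014.

## A Proof of Theorem 1

Let $w=\sigma_0\sigma_1\cdots$ and $w_n=\sigma_n\sigma_{n+1}\cdots$. Let $(S_n,t_n)$ be the state of $D$ after $n$ letters. Taking the successor of a token takes the quotient of its language, and both $\mathsf{prune}$ and $\mathsf{nf}$ preserve $U$. By induction on $n$,

$$(\sigma_0\cdots\sigma_{n-1})^{-1}\mathsf L(A)=L_{U(t_n)}\cup\bigcup_{q\in S_n}\mathsf L(q).\tag{3}$$

"$\subseteq$": Let $2j$ be the least color seen infinitely often. Choose $n$ such that the transition on $\sigma_n$ has color $2j$ and no later transition has a smaller color. Then $t_n$ has a $j$-th entry, and position $j$ is never broken from this step on. The states at this position form a run on $w_n$ with infinitely many accepting transitions. Hence $w_n\in L_{U(t_n)}$, and (3) gives $w\in\mathsf L(A)$.

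"$\supseteq$": Let $w\in\mathsf L(A)$.

(Step 1) An accepting run stays in the sets $S_n$ until it jumps. The target of the jump is added to $t^+$, so $w_n\in L_{U(t_n)}$ for some $n$. For any such $n$, let $h_n$ be the least $h$ with $w_n\in L_{U_h(t_n)}$.

The word $w_{n+1}$ belongs to the union of the languages of the first $h_n$ entries of $t_n\sigma_n$. If $\mathsf{prune}$ deletes $d$ of these entries, the remaining $h_n-d$ entries have the same union. By Lemma 2(1), $\mathsf{nf}$ preserves the union of every prefix. So $h_{n+1}$ is defined, and $h_{n+1}\le h_n-d$.

It follows that $h_n$ is eventually a constant $h$. From then on, none of the first $h$ entries is deleted, that is,

$$\mathsf{prune}(t_n^+)|_h=(t_n|_h)\sigma_n .$$

In particular, $(t_n|_h)\sigma_n$ is irredundant.

(Step 2) For these $n$, Lemmas 3 and 1 give

$$\Pi(t_{n+1}|_h)\ \ge\ \Pi\bigl((t_n|_h)\sigma_n\bigr)\ \ge\ \Pi(t_n|_h).$$

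The first inequality is strict unless $t_{n+1}|_h=(t_n|_h)\sigma_n$. There are finitely many potentials. So for all large $n$, no position $j\le h$ is broken.

(Step 3) Fix such a large $n$, and let $(q,X)$ be the $h$-th entry of $t_n$. By minimality of $h$, we have $w_n\in L_X=\mathsf L(q)$. From this step on, position $h$ follows the unique run from $q$ on $w_n$, which is accepting. So infinitely many colors are at most $2h$, while all odd colors from this step on exceed $2h$. Hence $D$ accepts $w$.

For the variant in Proposition 1, successors of tokens still take quotients. So (3), the first inclusion, and Steps 1 and 3 are unchanged. Since $\mathsf{nf}$ is omitted, the conclusion of Step 2 follows directly from Step 1. ∎

## B Proof of Theorem 3

**Upper bound.** The DPA of Proposition 1 can be built from the sets $I(q)$ in time $2^{O(m^2)}\ell^{O(1)}$. Its product with the arena is a parity game with $2m+1$ colors. Parity games with $v$ vertices and $d$ colors can be solved in time $v^{O(1)}+2^{O(d\log d)}$ [CJK+22]. This gives the stated time.

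For the lower bound we split a tape into segments and apply a hierarchy theorem, a method known from pebble games [AIK84].

**The automaton.** Let $r\ge2$ and $s\ge1$. The deterministic part has sinks $\top$ and $\bot$ as before, and states $(j,X,Y)$ with $j\in[r]$ and $X,Y\subseteq[s]$. The letters act on these triples as follows.

- $\mathsf{put}(i,X',Y')$, for $X',Y'\subseteq[s]$ with $Y'\ne\emptyset$, sends $(i,X,Y)$ to $(i,X,Y\cup Y')$. This transition is accepting iff $Y=\emptyset$ and $X\ne X'$. States in other slots are fixed.
- $\mathsf{shift}$ sends $(j,X,Y)$ to $(j,Y,\emptyset)$.
- $\mathsf{skip}$ fixes every state.
- $\mathsf{ask}(b)$ leads to $\top$ if $b\in X$, and to $\bot$ otherwise. The letter $\mathsf{ask}'(b)$ does the same for $Y$.

No other transition is accepting. The initial state $\iota$ jumps on every letter to all states $(j,\emptyset,\emptyset)$, and has no further transitions.

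**Its base.** Let $P$ be the set consisting of $\mathsf{skip}$ and the put letters. Define

$$E_j=\mathsf L(j,\emptyset,\emptyset),\qquad K_b=P^*\,\mathsf{ask}(b)\,\Sigma^\omega,\qquad K'_b=P^*\,\mathsf{ask}'(b)\,\Sigma^\omega\ \cup\ P^*\,\mathsf{shift}\,K_b .$$

We claim that

$$\mathsf L(j,X,Y)=E_j\cup\bigcup_{b\in X}K_b\cup\bigcup_{b\in Y}K'_b .$$

Compare the runs from $(j,X,Y)$ and $(j,\emptyset,\emptyset)$ up to the first ask letter of either kind. The sets of the first run are those of the second, enlarged by $(X,Y)$ before the first shift and by $(Y,\emptyset)$ between the first two shifts. After two shifts the runs coincide. This proves the claim for words with an ask letter or with at least two shifts.

On the remaining words both runs reject. Indeed, an accepting put makes the last component nonempty, and it stays nonempty until the next shift. These words are in no $K_b$ or $K'_b$, so the claim holds.

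Together with $\Sigma^\omega$ and $\mathsf L(\iota)$, we obtain a base of size $m=r+2s+2$. It is closed: quotients of state languages are unions of state languages, and every quotient of $K_b$ or $K'_b$ is one of $K_b$, $K'_b$, $\Sigma^\omega$, $\emptyset$.

The states are pairwise inequivalent. The ask letters determine $X$ and $Y$. Let

$$\mathit{win}_j=\mathsf{shift}\ \mathsf{shift}\ \mathsf{put}(j,\{1\},\{1\}).$$

A triple accepts $\mathit{win}_j^\omega$ iff its slot is $j$. The states $\iota$ and $\top$ accept all of these words, and $\bot$ accepts none. The word $\mathsf{shift}^\omega$ separates $\iota$ from $\top$.

**The arena.** By the time hierarchy theorem, there is a language $H\in\mathrm{DTIME}(2^{O(n)})\setminus\mathrm{DTIME}(2^n)$. By [CKS81], $\mathrm{DTIME}(2^{O(n)})$ equals alternating linear space. So there is a one-tape alternating machine $M$ using $O(n)$ cells such that an input is in $H$ iff the existential player can force an accepting state. We may assume that every non-halting state has a transition on every symbol, and that a move off the tape leaves the head in place.

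Given an input of length $n$, divide the tape into $r=\Theta(\sqrt n)$ segments of $O(\sqrt n)$ cells, with $r\ge2$. Encode the possible contents of a segment injectively by nonempty subsets of $[s]$, where $s=O(\sqrt n)$.

The arena stores the control state, the head position and the scanned symbol, but not the tape. We describe it by two procedures. Words are emitted along paths, and edges that emit nothing are labelled $\mathsf{skip}$. Play begins with a restart and continues with steps.

*Restart.* The arena emits

$$\mathsf{shift}\ \mathsf{shift}\ \mathsf{put}(1,\emptyset,Y_1)\cdots\mathsf{put}(r,\emptyset,Y_r)\ \mathsf{shift},$$

where $Y_j$ encodes the initial content of segment $j$. It resets its stored data to that of the initial configuration.

*Step.* Eve may first choose to restart. If she does not, there are three cases.

- In a rejecting control state, the arena restarts.
- In an accepting control state, it emits $\mathit{win}_1$ and restarts.
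- Otherwise a transition of $M$ is chosen, by Eve in an existential state and by Adam in a universal one. Then, for $j=1,\dots,r$, Adam names a content $X'$ for segment $j$. The arena computes the content $Y'$ that results from $X'$ under the transition, and emits $\mathsf{put}(j,X',Y')$. If the new head position is in segment $j$, it records the symbol of $Y'$ there. After the last segment it emits $\mathsf{shift}$ and updates its stored data.

**Correctness.** No ask letter is emitted, so the LDBA has exactly $r$ runs on every play, one in each slot. A restart causes no accepting transition and leaves run $j$ in $(j,Y_j,\emptyset)$.

Suppose that the first sets of the runs encode the tape at the start of a simulated transition, and that their second sets are empty. Each slot receives one put before the next shift. If Adam names all contents correctly, no accepting transition occurs, and the same invariant holds for the successor configuration. If he names a wrong content for segment $j$, then run $j$ takes an accepting transition.

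If the input is in $H$, Eve follows a strategy that forces an accepting state of $M$, and restarts after every step in which Adam names a wrong content. Then there are infinitely many restarts, with an accepting transition between any two consecutive ones. One of the $r$ runs is therefore accepting, and Eve wins.

If the input is not in $H$, Adam names the correct contents and, after each restart, follows a strategy that avoids the accepting states of $M$. No accepting transition ever occurs, and Adam wins.

The automaton, the description of its base, and the arena can be computed in time $2^{O(\sqrt n)}$, and $m=\Theta(\sqrt n)$. An algorithm running in time $2^{o(m^2)}\ell^{O(1)}$ would thus decide $H$ in time $2^{o(n)}$, contradicting the choice of $H$. ∎
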